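# A Worst-Case Error Floor for Robust Diffusion Kalman Filtering with Anisotropic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzi's distributed robust Kalman filter has two kinds of design parameters: the diffusion weights and the tolerance used at each node. We bound what any choice of them can achieve against the worst model in a Kullback–Leibler ball of radius $c$. The state consists of at least two independent axes with the same observable dynamics, of spectral radius one. It is measured by $N$ identical sensors that are noisier on one axis than on another, and each neighborhood has at most $d$ nodes. For all deterministic weights and tolerances, even node-dependent and time-varying ones, the long-run worst-case mean square deviation of every node is at least a constant times $c/d$. The constant depends neither on the network nor on the process noise intensity. When that intensity is small, the minimax value of the network-averaged deviation has order $c/N$, and this order is attained without communication. For random walks on regular networks, with time-invariant tolerances and vanishing process noise, we find the best achievable value exactly. Its largest ratio to the minimax value is $(N+d)^2/(4Nd)$, and the diffusion step does not improve it.

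## I. Introduction

A sensor network should estimate a state more accurately than any small group of its sensors can. Distributed Kalman filters pursue this goal through exchanges between neighbors. In the diffusion filter of Cattivelli and Sayed [2], each node performs a Kalman update with the data of its neighborhood and then averages the result with those of its neighbors. The gain is computed as if no averaging took place. Carli, Chiuso, Schenato and Zampieri [3] showed, for a scalar random walk with a known model, that the gain and the weights should instead be designed together.

When the model is uncertain, the filter of Levy and Nikoukhah [4] guards against a Kullback–Leibler ball of alternatives by inflating the error covariance at each step. The inflation is set by a tolerance and is unbounded as the tolerance grows. Zorzi [1] placed this filter at every node of the diffusion scheme and evaluated it under the least favorable model of the centralized problem. Emanuele, Gasparotto, Guerra and Zorzi [5] then gave each node its own tolerance, and Ghion and Zorzi [6] developed event-triggered filters with bounded error.

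These works leave open how much can be gained by choosing weights and tolerances well. A larger tolerance raises the gain, so it might supply what the local design is missing. For a random walk with isotropic sensors and small process noise, we shall see that it does. We know of no earlier lower bound that holds over all weights and tolerances and separates this family of filters from the minimax value.

We prove such a bound for targets that move along several independent axes with the same observable dynamics, of spectral radius one. We assume that every neighborhood measures one fixed axis less accurately than another, by a fixed factor. The worse axis then limits the risk sensitivity parameter, and no sequence of tolerances can raise the order of the gain on the better axis. With $N$ identical sensors and neighborhoods of size at most $d$, the worst-case error is therefore at least of order $c/d$. For small process noise, nodes that never communicate achieve a network average of order $c/N$, and the factor $N/d$ is tight on regular networks. We also obtain a floor under the least favorable model used in [1]. For random walks on regular networks with time-invariant tolerances, we find the exact constant as the process noise vanishes. The main tools we borrow are the variational form of the risk-sensitive Riccati recursion [7], [8] and Talagrand's transportation inequality [9].

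Section II defines the worst-case criterion. Section III describes the filters and the models. Section IV proves the bounds, Section V evaluates them on an example, and Section VI concludes.

## II. Background

Consider an undirected network of $N$ nodes. The neighborhood $\mathcal N_k$ contains $k$ and has $n_k$ elements, and $d:=\max_k n_k$. The network is *regular* if $n_k=d$ for all $k$. The nominal model is
$$
x_{t+1}=Ax_t+Bw_t,\qquad y_{k,t}=C_kx_t+D_kv_{k,t},\quad k=1,\dots,N, \tag{1}
$$
with $B$ and $D_k$ invertible and $R_k:=D_kD_k^T$. The vector $u_t:=(w_t,v_{1,t},\dots,v_{N,t})$ is normalized white Gaussian noise, independent of $x_0$. The initial state is Gaussian with mean zero and covariance $V_0>0$.

Let $\phi_t$ be the nominal density of $(x_{t+1},y_{1,t},\dots,y_{N,t})$ given $x_t$, and let $Y_{t-1}$ collect all observations before time $t$. Fix $c>0$. An *admissible model* keeps the law of $x_0$ and replaces each $\phi_t$ by a density $\tilde\phi_t$, possibly depending on $Y_{t-1}$, such that
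$$
\tilde{\mathbb E}\,[\log(\tilde\phi_t/\phi_t)\mid Y_{t-1}]\le c. \tag{2}
$$
The expectation is taken under the new model. This is the incremental constraint of [1], [4]. Under any model we define $u_t$ through (1). We need only two consequences of (2).

- **(B1)** Adding a deterministic vector of squared norm at most $2c$ to each $u_t$ gives an admissible model.
- **(B2)** Under an admissible model, the law of $(u_0,\dots,u_{T-1})$ has relative entropy at most $cT$ with respect to the standard Gaussian law. This follows from the chain rule.

Let $\hat x_{k,t}$ be the prediction at node $k$, a function of $Y_{t-1}$. Put $\tilde x_{k,t}:=x_t-\hat x_{k,t}$ and $\mathrm{MSD}_{k,t}:=\tilde{\mathbb E}\|\tilde x_{k,t}\|^2$. The worst-case mean square deviations of node $k$ and of the network are
$$
\mathcal J_k:=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{MSD}_{k,t},\qquad
\mathcal J:=\sup\ \limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{k=1}^N\mathrm{MSD}_{k,t},
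$$
where the suprema run over admissible models. The *minimax value* $\mathcal J^\star$ is the infimum of $\mathcal J$ over all predictors, including centralized and nonlinear ones.

Our upper bounds rest on the following estimate, in which $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms.

**Proposition 2.1.** Let $\chi_{t+1}=\mathcal F_t\chi_t+\mathcal G_tu_t$, with $\chi_0$ linear in $x_0$. Assume that $\mathcal G_t\to\mathcal G$ and $\mathcal F_t\to\mathcal F$, with $\mathcal F$ Schur stable. Given a matrix $\mathcal H$, put $\mathcal E(z):=\mathcal H(zI-\mathcal F)^{-1}\mathcal G$. Under every admissible model,
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\tilde{\mathbb E}\|\mathcal H\chi_t\|^2\le\big(\|\mathcal E\|_2+\sqrt{2c}\,\|\mathcal E\|_\infty\big)^2 .
$$

*Proof.* Talagrand's inequality [9] states that a law with relative entropy $D$ from the standard Gaussian law can be coupled to it with mean square distance at most $2D$. By (B2), we may thus couple $u=(u_0,\dots,u_{T-1})$ to a standard Gaussian vector $u^\circ$ with $\mathbb E\|u-u^\circ\|^2\le2cT$.

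Let $\bar\chi_t$ be the response to $u$ of the limit system, started at zero. The output due to $u^\circ$ has expected energy at most $T\|\mathcal E\|_2^2$ on $[1,T]$. The output due to $u-u^\circ$ has expected energy at most $2cT\|\mathcal E\|_\infty^2$. Minkowski's inequality gives the claim for $\bar\chi$.

The same argument shows that $u$ and $\bar\chi$ have expected energy $O(T)$. The difference $\chi-\bar\chi$ obeys a uniformly exponentially stable recursion with input $(\mathcal F_t-\mathcal F)\bar\chi_t+(\mathcal G_t-\mathcal G)u_t$. Its expected energy is therefore $o(T)$. ∎

## III. Tunings of the Distributed Robust Kalman Filter

Put $S_k:=\sum_{l\in\mathcal N_k}C_l^TR_l^{-1}C_l$. Starting from $\hat x_{k,0}=0$ and $V_{k,0}=V_0$, node $k$ computes
$$
\begin{aligned}
\Sigma_{k,t}&=(V_{k,t}^{-1}+S_k)^{-1},\\
\psi_{k,t+1}&=A\hat x_{k,t}+A\Sigma_{k,t}\sum_{l\in\mathcal N_k}C_l^TR_l^{-1}(y_{l,t}-C_l\hat x_{k,t}),\\
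P_{k,t+1}&=A\Sigma_{k,t}A^T+BB^T,\\
V_{k,t+1}&=(P_{k,t+1}^{-1}-\theta_{k,t}I)^{-1},\\
\hat x_{k,t+1}&=\sum_{l=1}^N[W_t]_{lk}\,\psi_{l,t+1}.
\end{aligned}\tag{3}
$$
Here $\theta_{k,t}$ is the unique solution in $[0,\|P_{k,t+1}\|^{-1})$ of $\gamma(P_{k,t+1},\theta)=c_{k,t}$, where
$$
\gamma(P,\theta):=\log\det(I-\theta P)+\operatorname{tr}\big((I-\theta P)^{-1}-I\big).
$$
In particular, $V_{k,t}>0$ at all times.

A *tuning* is a deterministic choice of tolerances $c_{k,t}\ge0$ and of nonnegative matrices $W_t$ whose columns sum to one. It may depend on the whole network, on the nominal model and on $c$. We write $\mathcal J^{\rm tun}$ for the infimum of $\mathcal J$ over all tunings.

**Remark 1.** The filter of [1] has $c_{k,t}=c$, that of [2] has $c_{k,t}=0$, and [5] lets the tolerance depend on the node. We do not require $W_t$ to respect the network. Hence tunings include consensus weights, any number of diffusion rounds per step, and exact averaging of all the $\psi_{l,t+1}$.

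### A. Multi-axis models

We consider $\nu\ge2$ axes, each of dimension $n_0$:
$$
\begin{gathered}
A=I_\nu\otimes A_0,\qquad B=\sqrt q\,I_\nu\otimes B_0,\qquad V_0=I_\nu\otimes\Pi,\\
C_k=I_\nu\otimes C_0,\qquad D_k=\operatorname{diag}(\sqrt{r_{k,1}},\dots,\sqrt{r_{k,\nu}})\otimes I .
\end{gathered}\tag{4}
$$
The matrix $A_0$ has spectral radius one, $(A_0,C_0)$ is observable, $B_0$ is invertible, $\Pi>0$ and $q>0$. Let $m$ be the size of the largest Jordan block of $A_0$ whose eigenvalue has modulus one.

The information available to node $k$ on axis $i$ is $s_{k,i}:=\sum_{l\in\mathcal N_k}1/r_{l,i}$. Our anisotropy assumption is that, for some $\rho<1$,
$$
s_{k,1}\le\rho\,s_{k,2}\quad\text{for all }k. \tag{5}
$$
We put $\bar s:=\max_ks_{k,2}$.

The sensors are *identical* if $r_{k,i}=r_i$ for all $k$. We then number the axes so that $r_1=\max_ir_i$. If $r_2<r_1$, assumption (5) holds with $\rho=r_2/r_1$, and $\bar s=d/r_2$.

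**Remark 2.** After a permutation of coordinates, the projectile dynamics of [1] have the form (4), with
$$
\nu=3,\qquad A_0=\begin{bmatrix}1&0\\0.1&1\end{bmatrix},\qquad B_0=I,\qquad m=2.
$$
Position measurements correspond to $C_0=[\,0\ \ 1\,]$. The known gravity term does not affect the errors. The randomly permuted sensors simulated in [1], however, need not satisfy (5).

## IV. Worst-Case Performance

Throughout this section the model is (4). The letter $K$ denotes positive constants that depend only on $A_0$, $B_0$, $C_0$ and, when (5) is assumed, on $\rho$. Its value may change from line to line. Other quantities called constants have the same dependence.

### A. A bound on the gain for all tolerances

A *trajectory* on $[a,b]$ is any sequence $\xi_a,\dots,\xi_b$ in $\mathbb C^{n_0}$. Its input, output energy and input energy are
$$
\omega_\tau:=B_0^{-1}(\xi_{\tau+1}-A_0\xi_\tau),\qquad
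E_y:=\sum_{\tau=a}^{b-1}\|C_0\xi_\tau\|^2,\qquad
E_w:=\sum_{\tau=a}^{b-1}\|\omega_\tau\|^2 .
$$
We first show that a small resonant input produces a state of unit size.

**Proposition 4.1.** There is a constant $\kappa\ge1$ with the following property. For every integer $\ell\ge m$ there is a trajectory on $[0,2\ell]$, called the *ramp*, such that

- $\xi_0=0$ and $\|\omega_\tau\|=\ell^{-m}$ for all $\tau$;
- $\|\xi_\tau\|\le\kappa$ for all $\tau$;
- $\|\xi_\tau\|\ge1/\kappa$ for $\ell\le\tau\le2\ell$.

*Proof.* Choose $\lambda$ with $|\lambda|=1$ and a Jordan chain $h_i=(A_0-\lambda I)^ih_0$ with $h_{m-1}\ne0$, $h_m=0$ and $\|B_0^{-1}h_0\|=1$. Set
$$
\xi_\tau=\ell^{-m}\sum_{i=0}^{m-1}\binom{\tau}{i+1}\lambda^{\tau-1-i}h_i .
$$
Pascal's rule gives $\xi_{\tau+1}-A_0\xi_\tau=\ell^{-m}\lambda^\tau h_0$. For $\tau\le2\ell$, the coefficient of each $h_i$ has modulus at most $2^m$. For $\tau\ge\ell$, that of $h_{m-1}$ has modulus at least $m^{-m}$. The bounds follow because $h_0,\dots,h_{m-1}$ are linearly independent. ∎

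Next we bound a trajectory in terms of its two energies.

**Proposition 4.2.** There are constants $\ell_0\in\mathbb N$ and $\beta\in(0,1)$ with the following property. Take a trajectory on $[0,\ell]$ with $\ell\ge\ell_0$, and extend it by $\xi_{\ell+j}=A_0^j\xi_\ell$. With $E_y$ and $E_w$ computed on $[0,\ell]$,
$$
\|\xi_\tau\|^2\le K\big[(\ell^{-1}+\beta^\tau)E_y+\ell^{2m-1}E_w\big],\qquad0\le\tau\le2\ell. \tag{6}
$$

*Proof.* By observability, $\xi_\tau$ is a fixed linear function of the vectors $C_0\xi_j$ and $\omega_j$ with $\tau\le j<\tau+n_0$. Hence, for $\ell\ge2n_0$,
$$
\sum_{0\le\tau\le\ell/2}\|\xi_\tau\|^2\le K(E_y+E_w). \tag{7}
$$
Let $f_\tau:=A_0^\tau\xi_0$. Since $\|A_0^j\|\le K(1+j)^{m-1}$, the Cauchy–Schwarz inequality gives
$$
\|\xi_\tau-f_\tau\|^2\le K\ell^{2m-1}E_w,\qquad 0\le\tau\le2\ell. \tag{8}
$$
Together, (7) and (8) yield $\sum_{\tau\le\ell/2}\|f_\tau\|^2\le K(E_y+\ell^{2m}E_w)$.

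Use the spectral projections of $A_0$ to write
$$
f_\tau=f^s_\tau+\sum_{|\lambda|=1}\lambda^\tau p_\lambda(\tau).
$$
Here $f^s$ is the stable part, and each $p_\lambda$ is a vector polynomial of degree less than $m$ with $\|p_\lambda(\tau)\|\le K\|f_\tau\|$. For a suitable $\beta\in(0,1)$, inequality (7) gives
$$
\|f^s_\tau\|^2\le K\beta^\tau\|\xi_0\|^2\le K\beta^\tau(E_y+E_w).
$$

Now let $p(\tau)=\sum_{i<m}p_i(\tau/\ell)^i$. As $\ell\to\infty$, the matrix of the quadratic form $\ell^{-1}\sum_{\tau\le\ell/2}\|p(\tau)\|^2$ in the $p_i$ tends to the Gram matrix of the monomials on $[0,1/2]$, which is positive definite. Thus, for $\ell\ge\ell_0$,
$$
\max_{0\le\tau\le2\ell}\|p(\tau)\|^2\le\frac K\ell\sum_{\tau\le\ell/2}\|p(\tau)\|^2 .
$$
It follows that $\|p_\lambda(\tau)\|^2\le K(\ell^{-1}E_y+\ell^{2m-1}E_w)$ for $\tau\le2\ell$. Adding the stable part and (8) proves (6). ∎

All covariance matrices in (3) are block diagonal, with one block per axis. We mark the blocks by a superscript and define
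$$
\Gamma_{k,t}:=s_{k,2}\,\Sigma^{(2)}_{k,t}C_0^TC_0,\qquad L_k:=\lfloor(q\,s_{k,2})^{-1/(2m)}\rfloor .
$$
The matrix $\Gamma_{k,t}$ maps the error on axis 2 to the correction made by node $k$. The next proposition is the key step: its bound does not involve the tolerances.

**Proposition 4.3.** Assume (5). There are positive constants $\epsilon$, $L_0$ and $K_0$ such that, for every tuning and every node with $L_k\ge L_0$,
$$
\|A_0^j\,\Gamma_{k,t}\|\le K_0/L_k\qquad\text{for }t\ge2L_k\text{ and }0\le j\le\epsilon L_k .
$$

*Proof.* Fix $k$ and drop it from the notation. Write $s=s_{k,2}$ and $L=L_k$, and fix $t\ge2L$. By the definition of $L$,
$$
sL^{2m}\le q^{-1}\le s(2L)^{2m}. \tag{9}
$$

*Step 1: variational form.* Let $Z_\tau^{(i)}:=(V_\tau^{(i)})^{-1}$. For a trajectory on $[a,t]$ put
$$
E_\theta:=\sum_{\tau=a}^{t-1}\theta_\tau\|\xi_{\tau+1}\|^2,\qquad
F_i:=\xi_a^*Z_a^{(i)}\xi_a+s_iE_y+q^{-1}E_w-E_\theta .
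$$
For positive definite $\Sigma$ and $Q$, completing the square gives
$$
\min_\xi\big\{\xi^*\Sigma^{-1}\xi+(x-A_0\xi)^*Q^{-1}(x-A_0\xi)\big\}=x^*(A_0\Sigma A_0^T+Q)^{-1}x .
$$
Applying this identity at each step of (3), we obtain
$$
x^*Z_t^{(i)}x=\min\{F_i:\ \xi_t=x\}. \tag{10}
$$
In particular, $F_i\ge0$ on every trajectory.

The two axes have the same initial covariance and the same $\theta_\tau$, and $s_1\le s$. So (10) with $a=0$ shows that $Z^{(2)}_\tau\ge Z^{(1)}_\tau$ for all $\tau$. For every $a$ we therefore have $F_2\ge F_1+(s-s_1)E_y$. This gives the first of the two inequalities
$$
(1-\rho)\,sE_y\le F_2,\qquad q^{-1}E_w\le F_2+E_\theta , \tag{11}
$$
and the second follows from the definition of $F_2$.

*Step 2: the sum of the risk sensitivity parameters.* Assume $L\ge m$, and place the ramp with $\ell=L$ on $[t-2L,t]$. It starts at zero, so $F_2\ge0$ and (9) give
$$
E_\theta\le2\kappa^2sL+2q^{-1}L^{1-2m}\le KsL .
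$$
The ramp has norm at least $1/\kappa$ on $[t-L,t]$. Hence
$$
\sum_{\tau=t-L}^{t-1}\theta_\tau\le KsL. \tag{12}
$$

*Step 3: a short window.* Let $\epsilon\in(0,1/2]$, to be fixed below, and assume $\ell_1:=\lfloor\epsilon L\rfloor\ge\ell_0$. For $\ell_1\le\ell\le2\ell_1$ put
$$
b_\ell:=\sum_{j=0}^{\ell-1}\beta^j\theta_{t-\ell+j}.
$$
By (12), these numbers sum to at most $KsL/(1-\beta)$. There are more than $\epsilon L$ of them, so some $\ell$ has $b_\ell\le Ks/\epsilon$. Fix this $\ell$ and note that $\epsilon L/2\le\ell\le2\epsilon L$.

For every trajectory on $[t-\ell,t]$, inequalities (6), (12) and (9) give
$$
E_\theta\le K\big[(sL/\ell+b_\ell)E_y+sL\,\ell^{2m-1}E_w\big]
\le K_1\big(\epsilon^{-1}sE_y+\epsilon\,q^{-1}E_w\big),
$$
where the constant $K_1\ge1$ does not depend on $\epsilon$. Now fix $\epsilon=1/(2K_1)$ and $L_0=\max\{m,\ell_0/\epsilon\}$. Substituting into (11) and absorbing the term in $E_w$, we get
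$$
sE_y+q^{-1}E_w\le KF_2. \tag{13}
$$

*Step 4: conclusion.* Let $j\le\epsilon L$ be a nonnegative integer, so that $j\le\ell$. Since $\beta^\ell\le K/\ell$, inequalities (6), (13) and (9) yield
$$
\|A_0^j\xi_t\|^2\le K\big(L^{-1}E_y+L^{2m-1}E_w\big)\le\frac{K}{sL}F_2 .
$$
Minimizing over trajectories that end at $x$, we find from (10) that $\|A_0^jx\|^2\le K(sL)^{-1}x^*Z_t^{(2)}x$. As $\Sigma_t^{(2)}\le V_t^{(2)}$, this implies
$$
\|A_0^j(\Sigma_t^{(2)})^{1/2}\|^2\le K/(sL).
$$
Using this bound for $j$ and for $0$ gives $\|A_0^j\Sigma_t^{(2)}\|\le K/(sL)$, which proves the claim. ∎

### B. The error floor

The errors $\tilde x_{k,t}$ are linear functions of $x_0$ and $u$. By the *response* to a sequence of process noise values we mean the errors obtained when $x_0$ and all other noise values are zero. Responses to complex sequences are defined by linearity. We now show that no node can follow a suitable ramp.

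**Proposition 4.4.** Assume (5). There is a constant $\eta>0$ such that the following holds whenever $q\bar s\le\eta$. There are a positive integer $\ell\le(q\bar s)^{-1/(2m)}$, a time $t_0$ and complex unit vectors $\mu_0,\dots,\mu_{2\ell-1}$ such that, for every tuning and every $a\ge t_0$, the response to $w_{a+\tau}=\mu_\tau$ satisfies
$$
\|\tilde x_{k,a+\tau}\|^2\ge\frac1{K\bar s}\qquad\text{for all }k\text{ and }\ell\le\tau\le2\ell .
$$

*Proof.* Put
$$
L:=\min_kL_k=\lfloor(q\bar s)^{-1/(2m)}\rfloor,\qquad t_0:=2\max_kL_k,
$$
and let $\ell:=\lfloor\delta L\rfloor$, where $\delta:=\min\{\epsilon/2,\,1/(8\kappa^2K_0)\}$. Choose $\eta$ so small that $L\ge L_0$ and $\ell\ge m$.

Let axis 2 follow the ramp $\xi_\tau$ from time $a$, and let $\hat\xi_{k,\tau}$ be its prediction at node $k$. Then $\hat\xi_{k,0}=0$ and
$$
\hat\xi_{k,\tau+1}=\sum_l[W_{a+\tau}]_{lk}\,A_0\big(\hat\xi_{l,\tau}+\Gamma_{l,a+\tau}(\xi_\tau-\hat\xi_{l,\tau})\big).
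$$
The weights are scalars, so this recursion unrolls to
$$
\hat\xi_{k,\tau}=\sum_{j=0}^{\tau-1}\sum_l[W_{a+j}\cdots W_{a+\tau-1}]_{lk}\;A_0^{\tau-j}\,\Gamma_{l,a+j}\,(\xi_j-\hat\xi_{l,j}).
$$
Each inner sum is a convex combination. Let $M$ be the maximum of $\|\hat\xi_{k,\tau}\|$ over all $k$ and $\tau\le2\ell$. Since $2\ell\le\epsilon L$, Proposition 4.3 gives
$$
M\le\frac{2\ell K_0}{L}(\kappa+M)\le\frac{\kappa+M}{4\kappa^2}.
$$
Hence $M\le1/(2\kappa)$, and $\|\xi_\tau-\hat\xi_{k,\tau}\|\ge1/(2\kappa)$ for $\ell\le\tau\le2\ell$.

Let $\mu_\tau$ equal $\ell^m\omega_\tau$ on axis 2 and zero on the other axes. This input produces the state $\sqrt q\,\ell^m\xi_\tau$. The squared errors are therefore at least $q\ell^{2m}/(4\kappa^2)$. The claim follows from $\ell\ge\delta(q\bar s)^{-1/(2m)}/4$. ∎

We can now prove the main lower bound. It requires neither convergence nor stability of (3).

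**Proposition 4.5.** Assume (4) and (5). There is $\alpha>0$, depending only on $A_0$, $B_0$, $C_0$ and $\rho$, such that for every network, every $q>0$, every $c>0$ and every tuning,
$$
\mathcal J\ge\frac{\alpha c}{\bar s}\qquad\text{and}\qquad\mathcal J_k\ge\frac{\alpha c}{\bar s}\quad\text{for all }k .
$$
For identical sensors with $r_2<r_1$, the bound equals $\alpha c\,r_2/d$.

*Proof.* Fix a probability vector $\pi$ on the nodes: uniform for $\mathcal J$, and concentrated at $k$ for $\mathcal J_k$. Divide the times from $t_0$ onward into consecutive blocks $[a,a+H)$. For an error sequence $e$ put
$$
|e|_a^2:=\frac1H\sum_{\tau=1}^H\sum_k\pi_k\|e_{k,a+\tau}\|^2 .
$$
We claim that, for a suitable $H$, every block supports a real input with $\|w_t\|\le1$ whose response satisfies $|e|_a^2\ge1/(K\bar s)$.

If $q\bar s\le\eta$, take $H=2\ell$. The complex input of Proposition 4.4 has this property. Either its real part or its imaginary part retains at least half of $|e|_a^2$.

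If $q\bar s>\eta$, take $H=1$ and $t_0=0$. The response at time $a+1$ is $Bw_a$ at every node. For a suitable unit vector $w_a$, its squared norm is $q\|B_0\|^2\ge\eta\|B_0\|^2/\bar s$. This proves the claim.

Now shift the mean of the process noise on each block by $\pm\sqrt{2c}$ times this input. By (B1), every choice of signs is admissible. We choose the signs one block at a time. Let $e'$ be the response to the shifts already chosen. By the parallelogram law, one of the two signs gives
$$
|e'\pm\sqrt{2c}\,e|_a^2\ge2c\,|e|_a^2 .
$$
Later shifts do not affect the errors up to time $a+H$. Finally, the response to all the shifts is the mean of the error, and $\mathrm{MSD}_{k,t}\ge\|\tilde{\mathbb E}\,\tilde x_{k,t}\|^2$. Averaging over the blocks completes the proof. ∎

The analysis in [1] uses a single model in place of a supremum, namely the least favorable model of the centralized problem. We recall it from [1, Section IV]. Let $e_{t+1}=\bar A_te_t+\bar B_tu_t$ be the error recursion of the centralized robust filter, and let $\theta_t$ be its risk sensitivity parameters. Starting from $\Omega_{T+1}=0$, compute backward
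$$
\begin{aligned}
X_t&=\Omega_{t+1}+\theta_tI,&\Lambda_t&=(I-\bar B_t^TX_t\bar B_t)^{-1},\\
H_t&=\Lambda_t\bar B_t^TX_t\bar A_t,&\Omega_t&=\bar A_t^TX_t\bar A_t+H_t^T\Lambda_t^{-1}H_t .
\end{aligned}
$$
The model exists on $[0,T]$ if all $\Lambda_t>0$. It is then given by $u_t=H_te_t+\Lambda_t^{1/2}\varepsilon_t$, with $\varepsilon_t$ normalized white Gaussian noise. This model also imposes a floor.

**Proposition 4.6.** Assume (5). There is a time $t_1$, independent of $c$, $T$ and the tuning, such that under the least favorable model on $[0,T]$, whenever it exists, every tuning satisfies
$$
\mathrm{MSD}_{k,t}\ge\frac{(q\bar s)^{1/(2m)}}{K\bar s}\qquad\text{for all }k\text{ and }t_1\le t\le T .
$$

*Proof.* Expanding the square gives
$$
\|\varepsilon_t\|^2=\|u_t\|^2-e_{t+1}^TX_te_{t+1}+e_t^T\Omega_te_t .
$$
Summing over $t$, we obtain
$$
\sum_{t=0}^T\|\varepsilon_t\|^2=e_0^T\Omega_0e_0+\sum_{t=0}^T\big(\|u_t\|^2-\theta_t\|e_{t+1}\|^2\big).
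$$
Thus, given $x_0$, the vector $u=(u_0,\dots,u_T)$ is Gaussian with inverse covariance at most $I$. Its conditional covariance is therefore at least $I$. If $\mathcal M$ is the matrix that maps $u$ to $\tilde x_{k,t}$, it follows that $\mathrm{MSD}_{k,t}\ge\|\mathcal M\|^2$.

If $q\bar s\le\eta$, apply Proposition 4.4 with $a=t-\ell$, for $t\ge t_0+\ell$. The input before time $t$ has energy $\ell$, so $\|\mathcal M\|^2\ge1/(K\bar s\ell)$. If $q\bar s>\eta$, then $\|\mathcal M\|^2\ge q\|B_0\|^2$ for $t\ge1$. In both cases the claim follows. ∎

### C. Distance from the minimax value

Consider identical sensors. Suppose that each node ignores the network and runs the standard Kalman filter on its own measurements, with $q$ replaced by $Nq$ in the Riccati recursion. Let $\mathcal J^{\rm iso}$ be the value of $\mathcal J$ for these isolated filters.

**Proposition 4.7.** Assume (4) with identical sensors. Given the network, the sensors and $c$, the following holds for all sufficiently small $q$:
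$$
\frac{c\,r_1}{KN}\le\mathcal J^\star\le\mathcal J^{\rm iso}\le\frac{Kc\,r_1}{N}.
$$
If the network is regular, then also $\mathcal J^{\rm tun}\le Kc\,r_1/d$.

Consequently, if $r_2<r_1$, then $\mathcal J^{\rm tun}/\mathcal J^{\rm iso}\ge N/(Kd)$ on every network, and $\mathcal J^{\rm tun}/\mathcal J^\star$ lies between $N/(Kd)$ and $KN/d$ on regular networks.

*Proof.* We begin with the lower bound on $\mathcal J^\star$. Let $A_0h=\lambda h$ with $|\lambda|=1$ and $\|h\|=1$, taking $h$ real if $\lambda$ is real. By observability, $C_0h\ne0$. Choose $\zeta>0$ with
$$
\zeta^2<\frac{2c\,r_1}{N\|C_0h\|^2}.
$$
Let $b_t$ equal $\zeta_t\operatorname{Re}(\lambda^th)$ on axis 1 and zero elsewhere, where $\zeta_t$ increases from $\zeta_0=0$ to $\zeta$ and then stays there. Shift $w_t$ by $\pm B^{-1}(b_{t+1}-Ab_t)$, and shift each $v_{k,t}$ by $\mp D_k^{-1}C_kb_t$. If $\zeta_t$ increases slowly enough, both models are admissible by (B1).

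These shifts change the state by $\pm b_t$ and leave every observation unchanged. For any predictor, the average of the two mean square deviations at time $t$ is therefore at least $\|b_t\|^2$. The time average of $\|\operatorname{Re}(\lambda^th)\|^2$ is $1$ for real $\lambda$ and $1/2$ otherwise. Hence, for every $q$,
$$
\mathcal J^\star\ge\frac{c\,r_1}{N\|C_0h\|^2},\quad\text{and twice this bound holds if }\lambda\text{ is real}. \tag{14}
$$

We prove the two upper bounds together. On a regular network, let every node run the standard Kalman filter on the data of its neighborhood, without diffusion, designed for an intensity $q'\ge q$. The choice $q'=q$ is a tuning. The network without edges, with $d=1$ and $q'=Nq$, gives the isolated filters.

Fix an axis $i$ and put $s=d/r_i$. On this axis, node $k$ effectively observes the output of $C_0$ with noise $s^{-1/2}\bar v_k$, where $\bar v_k:=d^{-1/2}\sum_{l\in\mathcal N_k}v_l$. By reachability and observability, the Riccati recursion converges to a matrix $P'$ whose gain $G$ is stabilizing [10]. Put $L':=\lfloor(q's)^{-1/(2m)}\rfloor$. For small $q'$, identity (10) with $\theta_\tau=0$ and inequality (6) with $\ell=L'$ give
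$$
\|P'\|\le K/(sL'),\qquad\text{and hence}\qquad\|G\|\le K .
$$

Let $\mathcal T(z)$ be the transfer function from $(w,\bar v_k)$ to the error $e$ under the design model. Then $\|\mathcal T\|_2^2=\operatorname{tr}P'$, which tends to zero with $q'$. We also need an $H_\infty$ bound for the Kalman filter, of the kind studied in [11].

The innovation $\iota=C_0e+s^{-1/2}\bar v_k$ is white, with covariance at most $(K/s)I$. So the transfer functions to $\iota$ and to $C_0e$ have squared norm at most $K/s$ on the unit circle. Since $q'\le1/s$, the same holds for
$$
(zI-A_0)e=\sqrt{q'}B_0w-G\iota .
$$
By observability, the matrix obtained by stacking $zI-A_0$ and $C_0$ has smallest singular value bounded away from zero on the unit circle. Thus $\|\mathcal T\|_\infty^2\le K/s$.

With the true intensity $q$, the steady-state error at node $k$ is $\mathcal T$ applied to $(\sqrt{q/q'}\,w,\bar v_k)$. Moreover, $\sum_k\|\bar v_k\|^2\le d\sum_l\|v_l\|^2$. Let $\mathcal E$ be the transfer function from $u$ to the stacked errors of all nodes and axes, divided by $\sqrt N$. Then
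$$
\|\mathcal E\|_\infty^2\le\frac{Kr_1}{d}\max\Big\{\frac q{q'},\frac dN\Big\},\qquad\|\mathcal E\|_2\to0\ \text{ as }q'\to0 .
$$
Proposition 2.1 gives both upper bounds. The final statement follows from Proposition 4.5. ∎

**Remark 3.** Isolated nodes can attain the order $c/N$ because the budget $c$ is shared by all sensors and $\mathcal J$ averages over the nodes. The gap also holds node by node. Indeed, the case $d=N$ of the proof shows that the centralized Kalman filter has worst-case deviation at most $Kcr_1/N$ for small $q$, while Proposition 4.5 bounds every $\mathcal J_k$ from below.

### D. The exact constant for random walks

Now take $n_0=1$ and $A_0=B_0=C_0=1$, with identical sensors. Assumption (5) is not needed here. We allow arbitrary weights $W_t$, but require time-invariant tolerances $c_{k,t}=c_k$.

The convergence result used in [1], taken from [12], requires a small tolerance. For the present model a direct argument covers every tolerance.

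**Proposition 4.8.** Fix a node and put $s_i=n_k/r_i$. For every $c_k\ge0$, the covariance recursion in (3) converges to its unique diagonal fixed point. The limits $\theta$ of $\theta_{k,t}$ and $\operatorname{diag}(\sigma_i)$ of $\Sigma_{k,t}$ satisfy
$$
s_i-\theta=\frac{q}{\sigma_i(\sigma_i+q)},\qquad i=1,\dots,\nu. \tag{15}
$$
In particular, $\theta<s_1$.

*Proof.* Let $p$ be the vector of diagonal entries of $P_{k,t}^{-1}$. One step of the recursion maps it to the vector with entries
$$
f(p_i-\theta(p)+s_i),\qquad f(x):=\frac{x}{1+qx}.
$$
Here $\theta(p)\in[0,\min_ip_i)$ solves $\sum_i\varphi(\theta/p_i)=c_k$, and $\varphi(x):=\log(1-x)+x/(1-x)$ is strictly increasing on $[0,1)$.

Use the norm $|x|_\circ:=\max_ix_i^++\max_ix_i^-$. It is the length of the shortest interval that contains $0$ and all the $x_i$. Given $p$ and $p'$, put $M^\pm:=\max_i(p'_i-p_i)^\pm$, $\theta=\theta(p)$ and $\theta'=\theta(p')$. If $\theta'>\theta+M^+$, then
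$$
\frac{\theta'}{p_i'}>\frac{\theta+M^+}{p_i+M^+}\ge\frac\theta{p_i}\quad\text{for all }i,
$$
which contradicts the equations defining $\theta$ and $\theta'$. By symmetry, $-M^-\le\theta'-\theta\le M^+$.

The interval $[-M^-,M^+]$, translated by $\theta-\theta'$, therefore contains $0$ and all the numbers $(p_i'-\theta')-(p_i-\theta)$. So subtracting $\theta(p)$ from each entry is nonexpansive in $|\cdot|_\circ$. Moreover, $0<f'(x)\le(1+qs_1)^{-2}<1$ for $x\ge s_1$. The full step is thus a contraction. It maps the positive orthant into the compact box $[f(s_1),1/q]^\nu$, so the iterates converge to a unique fixed point.

At that point $1/p_i=\sigma_i+q$ and $1/\sigma_i=p_i-\theta+s_i$, which gives (15). ∎

Define
$$
\Delta_i:=\frac{r_i(r_1-r_i)}{d\,r_1},\qquad\Phi:=\max_i\Big\{\frac{r_i}N+\Delta_i\Big\}.
$$

**Proposition 4.9.** Consider the random walk with identical sensors and tunings with time-invariant tolerances.

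1. On every network and for every $q$, each such tuning has $\mathcal J\ge2c\,\Phi$ and $\mathcal J_k\ge2c\,\Phi$ for all $k$.
2. On a regular network, the infimum of $\mathcal J$ over these tunings tends to $2c\,\Phi$ as $q\to0$. The limit is unchanged if one requires $W_t=I$ and a common tolerance.
3. If all tolerances are required to be zero, statements 1 and 2 hold with $\Phi$ replaced by $r_1/N+r_1/d$.
4. As $q\to0$, $\mathcal J^\star\to2c\,r_1/N$, and this limit is achieved without communication.

The ratio of the limits in statements 2 and 4 satisfies
$$
\frac{N\Phi}{r_1}\le\frac{(N+d)^2}{4Nd},
$$
with equality when $r_i/r_1=(N+d)/(2N)$ for some $i$.

*Proof.* To prove statement 1, fix an axis $i$. The gain of node $k$ on this axis is $g_{k,t}:=s_{k,i}\Sigma^{(i)}_{k,t}\in(0,1)$. By Proposition 4.8 it converges to some $g_k>0$, and (15) gives
$$
\frac q{g_k^2}>\frac{s_{k,i}-s_{k,1}}{s_{k,i}^2}=\frac{r_i(r_1-r_i)}{n_kr_1}\ge\Delta_i .
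$$
Hence $g_{k,t}\Delta_i\le\sqrt{q\Delta_i}$ for all $k$ and all large $t$.

On axis $i$, shift the process noise by $\zeta\sqrt{\Delta_i}$ and each sensor noise by $-\zeta\sqrt{r_i}/N$, where $\zeta>0$ satisfies $\zeta^2(\Delta_i+r_i/N)=2c$. This is admissible by (B1). The mean errors on axis $i$ obey
$$
e_{k,t+1}=\sum_l[W_t]_{lk}\Big((1-g_{l,t})e_{l,t}+g_{l,t}\frac{\zeta r_i}N\Big)+\zeta\sqrt{q\Delta_i}.
$$
Put $\bar e:=\zeta(\Delta_i+r_i/N)$. For large $t$,
$$
e_{k,t+1}-\bar e\ge\sum_l[W_t]_{lk}(1-g_{l,t})(e_{l,t}-\bar e).
$$
The gains have positive limits, so $\max_k(e_{k,t}-\bar e)^-$ tends to zero. Therefore, at every node,
$$
\liminf_{t\to\infty}\mathrm{MSD}_{k,t}\ge\bar e^2=2c\,(\Delta_i+r_i/N).
$$
Maximizing over $i$ proves statement 1.

For the upper bounds, take a regular network without diffusion, on which the gains of all nodes on axis $i$ converge to $g_i\in(0,1)$. The steady-state error of node $k$ on that axis is
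$$
\frac1{z-1+g_i}\Big(\sqrt q\,w-\frac{g_i\sqrt{r_i}}{d}\sum_{l\in\mathcal N_k}v_l\Big).
$$
The root mean square over $k$ of the bracket is at most $\sqrt q\,|w|+g_i\sqrt{r_i/N}\,\|v\|$. Also, $|z-1+g_i|\ge g_i$ on the unit circle. With $\mathcal E$ as in the proof of Proposition 4.7, we get
$$
\|\mathcal E\|_\infty^2\le\max_i\Big\{\frac q{g_i^2}+\frac{r_i}N\Big\},\qquad
\|\mathcal E\|_2^2=\sum_i\frac{q+g_i^2r_i/d}{g_i(2-g_i)}. \tag{16}
$$

Fix $\theta\in[0,s_1)$, where $s_i=d/r_i$, and define $\sigma_i>0$ by (15). For small $q$ we have $\theta(\sigma_i+q)<1$ for all $i$. Give every node the tolerance $\gamma(\operatorname{diag}(\sigma_i+q),\theta)$. By the uniqueness in Proposition 4.8, the limiting gains are $g_i=s_i\sigma_i$. As $q\to0$,
$$
g_i\to0,\qquad\frac q{g_i^2}\to\frac{s_i-\theta}{s_i^2},\qquad\|\mathcal E\|_2\to0 .
$$
Proposition 2.1 and (16) now give
$$
\limsup_{q\to0}\mathcal J\le2c\max_i\Big\{\frac{s_i-\theta}{s_i^2}+\frac{r_i}N\Big\}.
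$$
Letting $\theta$ increase to $s_1$ proves statement 2.

If all tolerances are zero, then $\theta=0$, and (15) gives $q/g_k^2>r_i/d$. Both arguments then apply with $r_i/d$ in place of $\Delta_i$, which proves statement 3.

For statement 4, inequality (14) gives $\mathcal J^\star\ge2cr_1/N$. Conversely, let each node use only its own measurements, with the fixed gain $g_i=q^{1/4}$. Then (16) with $d=1$ and Proposition 2.1 give $\limsup_{q\to0}\mathcal J\le2cr_1/N$.

Finally, with $\rho_i=r_i/r_1$,
$$
\frac{N\Phi}{r_1}=\max_i\Big\{\rho_i+\frac Nd\rho_i(1-\rho_i)\Big\}.
$$
The quadratic in braces has maximum $(N+d)^2/(4Nd)$, attained at $\rho_i=(N+d)/(2N)$. ∎

**Remark 4.** If all the $r_i$ are equal, then $\Phi=r_1/N$. On a regular network, a suitable tolerance then achieves the minimax value in the limit. Hence assumption (5) cannot be dropped from Proposition 4.5.

## V. Numerical Example

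Consider a random walk in $\mathbb R^3$ on a regular network with $d=5$. Every sensor has the noise variances $3.5$, $2$ and $0.5$, which are the diagonal entries of the matrix $R_0$ in the example of [1]. The table gives the limit of $\mathcal J/(2c)$ as $q\to0$. Its entries are rounded values of the formulas in Proposition 4.9; no simulation is involved.

| Predictor | Formula | $N=20$ | $N=200$ | $N=2000$ |
|---|---|---|---|---|
| Standard diffusion, best weights | $3.5/N+7/10$ | 0.875 | 0.718 | 0.702 |
| Robust diffusion, best weights and time-invariant tolerances | $2/N+6/35$ | 0.271 | 0.181 | 0.172 |
| Minimax value, achieved without communication | $3.5/N$ | 0.175 | 0.0175 | 0.00175 |

Choosing the tolerances well improves on standard diffusion by a factor of about three to four. With 20 nodes, the result is within a factor $1.6$ of the minimax value. With 2000 nodes it is about 99 times that value. The floor $6/35$ comes from the axis with variance $2$, whose gain is held down by the axis with variance $3.5$.

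## VI. Conclusions

For the multi-axis models (4) under the anisotropy assumption (5), no deterministic choice of scalar weights and tolerances makes the worst-case error of the robust diffusion filter vanish as the network grows, as long as the information in each neighborhood stays bounded. With identical sensors, small process noise and a regular network, the loss relative to the minimax value has order exactly $N/d$. The cause is that all axes share one risk sensitivity parameter. Inflating the process noise in the local design avoids the loss in this regime.

The bounds do not cover data-dependent tunings, matrix-valued weights, or networks whose sensors violate (5). The exact constant is established only for random walks with time-invariant tolerances.
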